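\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mar}{\operatorname{mar}}

\title{How Much Overlap Does Clustering in Contextual Bandits Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how overlap between clusters affects the time needed to cluster the users of a linear contextual bandit. The learner must stop and return clusters of diameter less than $\gamma$, such that every set of identical users lies in one cluster and every user lies in at most $q$ clusters. No gap between users is assumed. We determine the minimax stopping time for every $q$. Take $n$ users in fixed dimension $d$, and error probability $1/n$. If users arrive at random, the time is $\Theta(n^{1+2/q}\log n)$ for $q\le d$ and $\Theta(n\log n)$ for $q>d$. If the learner chooses whom to serve and $d\ge2$, it is $\Theta(n^2\log n)$ for $q=1$, $\Theta(n\log^2 n)$ for $q=2$, and $\Theta(n\log n)$ for every $q\ge3$. We also obtain the dependence on the number of distinct users and on the confidence level. The lower bounds all follow from an inverse-square law for the number of visits to a user, which we prove by applying Lebesgue's covering theorem to the learner's posterior.
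\end{abstract}

\section{Introduction}

A recommender system can learn faster by pooling the feedback of users with similar preferences. In the contextual multi-armed bandit (MAB) model, a preference is an unknown vector, so the system has to infer from noisy rewards which users to pool. Most algorithms for this task partition the users, and their analysis assumes a gap between distinct preference vectors \cite{club,sclub,demyst}.

Ban and He \cite{locb} proposed a formulation without a gap. They call a set of users a $\gamma$-cluster if its parameters have diameter less than $\gamma$. Their algorithm LOCB maintains a candidate cluster around each seed user, stops after $O(n\log n)$ rounds, and returns certified $\gamma$-clusters. When every user is a seed, each set of identical users also ends up inside one cluster.

These clusters overlap, and nothing limits how many of them contain a given user. This leaves two issues open. First, overlap has a cost: to serve a user, LOCB examines every cluster containing that user. Second, overlap is motivated in \cite{locb} as a description of real populations, and it is not clear whether it plays any role in the fast termination. Perhaps a partition could be certified just as quickly.

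In this paper we ask how long clustering takes when each user may belong to at most $q$ clusters. The answer is in Table~\ref{tab:rates}, where $m$ bounds the number of distinct parameters and $\delta$ is the error probability. One may always take $m=n$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Overlap & Users arrive at random & Learner chooses the user\\
\midrule
$q=1$ & $m^2\log\frac{n}{m\delta}$ & $m\log\frac{n}{m\delta}$\\[3pt]
$q=2\le d$ & $m\log\frac{n}{m\delta}$ & $\log m\cdot\log\frac n\delta$\\[3pt]
$3\le q\le d$ & $m^{2/q}\log\frac{n}{m\delta}$ & $\log\frac n\delta$\\[3pt]
$q>d$ & $\log\frac n\delta$ & $\log\frac n\delta$\\
\bottomrule
\end{tabular}
\caption{Minimax expected stopping time in units of $n\sigma^2/\gamma^2$, for fixed dimension and context distribution. Entries with a power of $m$ are tight when $m\le n\log(1/\delta)/\log n$, and within a factor $O(\log^2 n)$ otherwise. The other entries are tight for all $m$ and $\delta$.}
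\label{tab:rates}
\end{table}

Our contributions are the following.

(1) \textbf{Problem Definition}: We formulate gap-free clustering with an overlap budget. It interpolates between hard clustering and the output of LOCB.

(2) \textbf{Algorithm}: We give an algorithm, BOCB, that attains every entry of the table. With overlap $d+1$ it keeps the $O(n\log n)$ termination of LOCB. If it may choose whom to serve, overlap three is enough in every dimension.

(3) \textbf{Theoretical Analysis}: Our main result is a matching lower bound for arbitrary learners and arbitrary families of clusters. It shows that overlap is necessary for early termination. Under the random arrivals of \cite{locb}, a partition costs about $n^3$ rounds, and each further unit of overlap up to $d+1$ lowers the exponent.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the algorithm and Section 5 states the guarantees. All proofs are in the Appendix.

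\section{Related Work}

Online clustering of bandits began with CLUB \cite{club} and was developed in \cite{sclub,demyst} and elsewhere, mainly to reduce regret. The definition of a $\gamma$-cluster, the use of overlapping clusters and the demand for a certified stopping time are taken from \cite{locb}, which proves no lower bound.

Fixed-confidence recovery of a hidden partition is studied in \cite{yang,thuot,yavas,chandran}. For groups of identical arms, the cost grows as the inverse square of the smallest distance between groups, so it is unbounded over our instances. In particular, Thuot et al.\ \cite{thuot} prove a lower bound of order $n\sigma^2\Delta^{-2}\log(n/\delta)$ at distance $\Delta$. The lower bounds for the entries $\log(n/\delta)$ of our table are essentially theirs. We know of no earlier result on how the cost depends on overlap.

When distances are known, covers with small diameter and small overlap are classical. See Awerbuch and Peleg \cite{ap}, and, for constant overlap and polynomial distortion, Linial and Saks \cite{ls} and Elkin, Neiman and Wulff-Nilsen \cite{enw}. Linial and Saks already use Sperner's lemma for lower bounds. The shifted grids in our algorithm, including the $d+1$ diagonal shifts, are standard devices \cite{hm,chan}.

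The closest statistical ideas come from replicability, because identical users resemble repeated runs of one experiment. Randomized rounding makes two runs agree with probability $1-\rho$ at a cost of order $\rho^{-2}$ \cite{ilps}, and sequential sampling reduces the expected cost to about $\rho^{-1}$ \cite{hopkins}. Our upper bounds for $q=1$ follow these ideas with $\rho\approx1/m$. The threshold $d+1$, and covering theorems as a means of proving it, appear in list replicability \cite{rounding,dixon,cmy,chen}. Lower bounds in that literature concern runs that cannot see each other's data. Our learner sees all users together. It can steer its sampling by what it has seen and draw boundaries through gaps in the data, so a different argument is needed.

\section{Problem Definition}

There are $n$ users, and user $i$ has an unknown parameter $\theta_i\in\mathbb R^d$. In round $t$ a user $i_t$ is served and a finite set $\mathbf X_t$ of contexts is shown. The learner pulls $x_t\in\mathbf X_t$ and observes
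\[
r_t=\theta_{i_t}^\top x_t+\eta_t,\qquad \eta_t\sim\mathcal N(0,\sigma^2),
\]
with independent noise. As in \cite{club,locb}, the contexts are fresh i.i.d.\ unit vectors with $\E[xx^\top]\succeq\lambda I$ for some $\lambda>0$. In the \emph{passive} protocol, which is that of \cite{locb}, the users $i_t$ are independent and uniform. In the \emph{active} protocol the learner chooses $i_t$.

\begin{definition}[$\gamma$-Cluster \cite{locb}]
A set $C$ of users is a $\gamma$-cluster if $\|\theta_i-\theta_j\|_2<\gamma$ for all $i,j\in C$.
\end{definition}

Singletons are $\gamma$-clusters, so the output must also be required to keep some users together. We ask this only for users with equal parameters. A \emph{type} is a maximal set of users with the same parameter, that is, a cluster in the sense of \cite{club}.

\begin{definition}[$(\gamma,q)$-Cover]
A family of sets of users is a $(\gamma,q)$-cover if
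(a) each member is a $\gamma$-cluster;
(b) each type is contained in some member; and
(c) each user belongs to at most $q$ members.
\end{definition}

The types themselves form a $(\gamma,1)$-cover, so a solution always exists and the difficulty is purely statistical. As long as its confidence bounds hold, LOCB never separates a seed from a user of the same type. With all users as seeds, it therefore returns a $(\gamma,n)$-cover.

The learner knows $n,m,q,d,\lambda,\sigma,\gamma,\delta$. It is \emph{$\delta$-correct} if, on every instance with at most $m$ types, it stops at an almost surely finite time $\tau$ and returns a $(\gamma,q)$-cover with probability at least $1-\delta$. Its cost is the supremum of $\E\tau$ over these instances. Throughout,
\[
2\le m\le n,\qquad 0<\delta\le 1/10,\qquad 0<\gamma\le\sigma,
\]
and we write $\Lambda=\log(n/(m\delta))$. Our upper bounds need no bound on $\|\theta_i\|_2$, and our hard instances satisfy $\|\theta_i\|_2\le\gamma\sqrt{\min(q,d)}$.

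\section{BOCB: Bounded-Overlap Clustering in Bandits}

BOCB has two modules. The Clustering module lays several grids over the parameter space and assigns each user to one cell of each grid. The Sampling module decides how accurately each user has to be estimated.

\subsection{Clustering Module}

Let $w=\gamma/(2\sqrt d)$. A shift $s\in\mathbb R^d$ defines the grid with cells $s+wz+[0,w)^d$, $z\in\mathbb Z^d$. If $q\le d$, we draw $q$ independent uniform shifts $s_1,\dots,s_q\in[0,w)^d$. If $q>d$, we use the $d+1$ shifts $s_a=\frac{aw}{d+1}(1,\dots,1)$, $1\le a\le d+1$. The \emph{margin} of $y\in\mathbb R^d$ is its distance to the cell boundaries in its best grid:
\[
\mar(y)=\max_a\ \min_{1\le j\le d}\ \operatorname{dist}(y_j-s_{a,j},\,w\mathbb Z).
\]
This function is $1$-Lipschitz for $\|\cdot\|_\infty$. Given a final estimate for every user, the module returns one cluster for each occupied cell of each grid, consisting of the users whose estimates lie in that cell.

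\subsection{Sampling Module}

Sampling proceeds in phases $\ell=0,\dots,J$, with accuracy $\rho_\ell=2^{-\ell}w/(20d)$. For $q\le d$ set
\[
J=\Big\lceil\frac{\log_2(4m)}q\Big\rceil,\qquad
\delta_\ell=\frac{m\delta}n\,2^{-(q+1)(J-\ell)}.
\]
For $q>d$ set $J=0$ and $\delta_0=\delta/(2n)$. In both cases let
\[
n_\ell=\Big\lceil\frac{4\sigma^2}{\lambda\rho_\ell^2}\log\frac{3d}{\delta_\ell}\Big\rceil .
\]

\medskip\noindent\textbf{Algorithm 1 (BOCB).} Repeat the following \emph{attempt}, with fresh data and fresh randomness, until it returns.
\begin{enumerate}
\item Choose the shifts and declare every user \emph{open}.
\item For $\ell=0,\dots,J$:
\begin{enumerate}
\item Collect $n_\ell$ new rewards from each open user, always pulling the first context shown. In the passive protocol, wait until these visits have occurred and ignore all other rounds.
\item For each open user $i$, compute the least-squares estimate $\hat\theta_{i,\ell}$ from these rewards (zero if the design is singular).
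\item If $\mar(\hat\theta_{i,\ell})>4\rho_\ell$, close $i$ and make $\hat\theta_{i,\ell}$ its final estimate.
\end{enumerate}
\item If no user is open, return the clusters of the Clustering module.
\end{enumerate}

Users of one type may close in different phases, and because of different grids. The threshold in step 2(c) ensures that they nevertheless agree in the grid that is best for their common parameter.

\section{Theoretical Analysis}

We first show that BOCB is correct and bound its stopping time. We then show that no learner does better. Let $\Psi$ denote the entry of Table~\ref{tab:rates} for the protocol and overlap in question.

\begin{theorem}[Correctness]\label{thm:correct}
Suppose the parameters lie in a union of $m$ balls of $\ell_\infty$-radius $\rho_J$. With probability at least $1-\delta$, BOCB returns a $(\gamma,q)$-cover in which every set of users whose parameters have $\ell_\infty$-diameter at most $\rho_J$ is contained in one cluster. In particular, BOCB is $\delta$-correct.
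\end{theorem}

Thus the algorithm also keeps nearly identical users together, although the lower bounds use only exact equality. The proof rests on the following lemma. Call an attempt \emph{accurate} if every estimate that it computes satisfies $\|\hat\theta_{i,\ell}-\theta_i\|_\infty\le\rho_\ell$.

\begin{lemma}\label{lem:attempt}
Under the hypothesis of Theorem~\ref{thm:correct}, a single attempt has these properties.
\begin{enumerate}
\item[(i)] A given user is open at the start of phase $\ell$ with probability at most $2^{-q\ell}$.
\item[(ii)] The attempt is accurate with probability at least $1-\delta/2$.
\item[(iii)] The attempt returns with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Efficiency]\label{thm:upper}
Under the same hypothesis, in either protocol, BOCB satisfies
\[
\E\tau\le \frac{Cd^4}{\lambda}\cdot\frac{n\sigma^2}{\gamma^2}\,\Psi
\]
for an absolute constant $C$.
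\end{theorem}

Since $C$ does not depend on $q$, overlap $\min\{d+1,\lceil\log m\rceil\}$ already gives the rate $n\log(n/\delta)$ under random arrivals. The next theorem is our main result.

\begin{theorem}[Optimality]\label{thm:lower}
Let $m_*=\min\{m,\ n\log(1/\delta)/\log n\}$. Obtain $\Psi_*$ from $\Psi$ by replacing the leading power of $m$, if there is one, by the same power of $m_*$. There are $c>0$ and $n_0$, depending only on $q$, such that for $n\ge n_0$, in either protocol, every $\delta$-correct learner has
\[
\E\tau\ge c\,\frac{n\sigma^2}{\gamma^2}\,\Psi_*
\]
on some instance with at most $m$ types. This holds for every context distribution, and even if each visit to user $i$ reveals an independent sample from $\mathcal N(\theta_i,\sigma^2I_d)$.
\end{theorem}

We have $m_*=m$ for all $m$ if $\delta\le1/n$, and for all $\delta$ if $m\le n/\log n$. In every case $\Psi/\Psi_*\le\log^2n$. Taking $m=n$ and $\delta=1/n$ gives the rates in the abstract.

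The hard instances are random. For $q\le d$ and integers $k,R\ge1$, put
\[
\varepsilon=\frac\gamma k,\quad G=\varepsilon\{0,\dots,k\}^q\times\{0\}^{d-q},\quad K=(k+1)^q,\quad M=\Big\lfloor\frac nK\Big\rfloor,\quad L=\frac{\log(M/\delta)}{12(q+1)}.
\]
We call the points of $G$ \emph{sites} and write $V(h)=\{x\in G:\|x-h\|_\infty\le R\varepsilon\}$. Assign $M$ users, its \emph{residents}, to each site $h$. Independently, each resident $i$ of $h$ draws its parameter from
\[
\mu_i=(1-e^{-L})\,\mathrm{Dirac}(h)+e^{-L}\,\mathrm{Unif}(V(h)).
\]
The remaining $n-KM$ users have parameter $0$. Every resulting instance has at most $K$ types.

\begin{lemma}[Inverse-square law]\label{lem:inverse}
There is a constant $C_q\ge1$ with the following property. Suppose that
\begin{equation}\label{eq:hyp}
M\ge C_q,\qquad M\log(M/\delta)\ge C_q\log K,
\end{equation}
and that either $R=1$ or $K\le e^L$. Suppose a learner stops almost surely and returns a $(\gamma,q)$-cover with probability at least $1-\delta$ on every instance in $G^n$. Then, with probability at least $0.6$ over the instance and the run, there is a site $x_0$ such that every site $h$ with $\|h-x_0\|_\infty\le(R-1)\varepsilon$ has at least $M/4$ residents who are each served more than
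\[
\frac{\sigma^2L}{q\,(\|h-x_0\|_\infty+\varepsilon)^2}
\]
times.
\end{lemma}

The site $x_0$ is a place where $q+1$ clusters meet. The learner may choose it after seeing the data, but cannot avoid having one. No user can join all $q+1$ clusters. The learner must therefore establish, for nearly every user, that the user is absent from one of the sites at this meeting place.

The lemma also explains the shape of Table~\ref{tab:rates}. A passive learner must serve everyone as often as the users nearest to $x_0$, which gives the factor $(\gamma/\varepsilon)^2\approx m^{2/q}$. An active learner pays only the average of the inverse squared distance over the sites. That average behaves like $\int_{1/k}^1r^{q-3}\,dr$, which is of order $k$ for $q=1$, of order $\log k$ for $q=2$, and bounded for $q\ge3$.

\section{Conclusion}

We have determined how overlap trades against time in gap-free clustering of bandits. For $m=n$ and $\delta=1/n$, the least overlap that permits $O(n\log n)$ termination is exactly $d+1$ under random arrivals, and exactly $\min\{3,d+1\}$ when the learner chooses the users. In both protocols, $q$ overlaid partitions are as good, up to constants, as any family of overlap $q$.

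Two gaps remain. Our bounds differ by a factor of up to $O(\log^2n)$ when $m>n\log(1/\delta)/\log n$, and we have not optimized the dependence on $d$ and $\lambda$.

\begin{thebibliography}{99}
\bibitem{ap} B. Awerbuch and D. Peleg. Sparse partitions. FOCS, 1990.
\bibitem{locb} Y. Ban and J. He. Local clustering in contextual multi-armed bandits. WWW, 2021. arXiv:2103.00063.
\bibitem{chan} T. M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.}, 1998.
\bibitem{chandran} G. D. Chandran, K. S. Reddy, and S. Bhashyam. Efficient clustering in stochastic bandits. arXiv:2601.09162.
\bibitem{cmy} Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. FOCS, 2023.
\bibitem{chen} M. Chen, A. Bastan, A. Pavan, and N. V. Vinodchandran. The price of list replicability: tight bounds for bias estimation. arXiv:2611.04532.
\bibitem{dixon} P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240.
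\bibitem{enw} M. Elkin, O. Neiman, and C. Wulff-Nilsen. Space-efficient path-reporting approximate distance oracles. arXiv:1410.0768.
\bibitem{club} C. Gentile, S. Li, and G. Zappella. Online clustering of bandits. ICML, 2014.
\bibitem{hm} D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 1985.
\bibitem{hopkins} M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628.
\bibitem{hw} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{ilps} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. STOC, 2022.
\bibitem{sclub} S. Li, W. Chen, S. Li, and K.-S. Leung. Improved algorithm on online clustering of bandits. IJCAI, 2019.
\bibitem{demyst} Z. Li, M. Liu, X. Dai, and J. C. S. Lui. Demystifying online clustering of bandits: enhanced exploration under stochastic and smoothed adversarial contexts. arXiv:2501.00891.
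\bibitem{ls} N. Linial and M. Saks. Low diameter graph decompositions. \emph{Combinatorica}, 1993.
\bibitem{thuot} V. Thuot, A. Carpentier, C. Giraud, and N. Verzelen. Active clustering with bandit feedback. arXiv:2406.11485.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{rounding} J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding. arXiv:2211.02694.
\bibitem{yang} J. Yang, Z. Zhong, and V. Y. F. Tan. Optimal clustering with bandit feedback. \emph{JMLR}, 2024.
\bibitem{yavas} R. C. Yavas, Y. Huang, V. Y. F. Tan, and J. Scarlett. A general framework for clustering and distribution matching with bandit feedback. arXiv:2409.05072.
\end{thebibliography}

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:attempt}}]
For every pair $(i,\ell)$, draw in advance the $n_\ell$ contexts and noises that user $i$ would contribute in phase $\ell$. All estimates $\hat\theta_{i,\ell}$ are then defined, and they are independent of each other and of the shifts.

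The matrix Chernoff bound \cite{tropp} states that, for $s$ i.i.d.\ unit vectors with $\E[xx^\top]\succeq\lambda I$, we have $\sum xx^\top\succeq(s\lambda/2)I$ except with probability at most $de^{-s\lambda/8}$. Given such a design, each coordinate of the least-squares error is a centered Gaussian with variance at most $2\sigma^2/(s\lambda)$. Since $\rho_\ell\le\sigma/40$, this gives
\begin{equation}\label{eq:est}
\Prob\big(\|\hat\theta_{i,\ell}-\theta_i\|_\infty>\rho_\ell\big)
\le de^{-n_\ell\lambda/8}+2de^{-n_\ell\lambda\rho_\ell^2/(4\sigma^2)}\le\delta_\ell .
\end{equation}

Suppose first that $q>d$. Each coordinate of a point $y$ is at distance less than $w/(2d+2)$ from a boundary in at most one of the $d+1$ grids. Hence $\mar(y)\ge w/(2d+2)\ge5\rho_0$ for all $y$, and every user closes in phase $0$. This proves (i) and (iii), and (ii) follows from \eqref{eq:est} by a union bound.

Now let $q\le d$. For fixed $y$, a union bound over coordinates and the independence of the shifts give
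\begin{equation}\label{eq:margin}
\Prob(\mar(y)\le u)\le(2du/w)^q .
\end{equation}
If $i$ is open at the start of phase $\ell\ge1$, then $\mar(\hat\theta_{i,\ell-1})\le4\rho_{\ell-1}$. This estimate is independent of the shifts, and $8d\rho_{\ell-1}/w\le2^{-\ell}$. So \eqref{eq:margin} proves (i).

Whether $i$ is open at the start of phase $\ell$ is independent of $\hat\theta_{i,\ell}$. By (i), \eqref{eq:est} and $m2^{-qJ}\le1/4$, the attempt is inaccurate with probability at most
\[
\sum_{\ell=0}^Jn2^{-q\ell}\delta_\ell=\delta\,m2^{-qJ}\sum_{\ell=0}^J2^{-(J-\ell)}\le\frac\delta2 .
\]
This is (ii).

By \eqref{eq:margin}, the centers of all $m$ balls have margin greater than $6\rho_J$, except with probability at most $m2^{-qJ}\le1/4$. In an accurate attempt, each estimate computed in phase $J$ is within $2\rho_J$ of a center. When both events hold, each such estimate has margin greater than $4\rho_J$, and the attempt returns. As $1/4+\delta/2\le1/2$, this proves (iii).
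\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:correct}}]
Attempts are i.i.d., and by Lemma~\ref{lem:attempt}(iii) their expected number is at most $2$. By (ii), the probability that some attempt that is made is inaccurate is at most $\delta$. Suppose the returning attempt is accurate.

There are at most $q$ grids, so condition (c) holds. Two users in one cluster satisfy $\|\theta_i-\theta_j\|_\infty\le w+2\rho_0<2w$. Hence $\|\theta_i-\theta_j\|_2<2w\sqrt d=\gamma$, which is (a).

Let $A$ be a nonempty set of users whose parameters have $\ell_\infty$-diameter at most $\rho_J$. Fix $j\in A$ and a grid $a$ attaining $\mar(\theta_j)$. If $i\in A$ closes in phase $\ell$, then $\|\hat\theta_{i,\ell}-\theta_j\|_\infty\le2\rho_\ell$. Therefore
\[
\mar(\theta_j)\ge\mar(\hat\theta_{i,\ell})-2\rho_\ell>2\rho_\ell\ge\|\hat\theta_{i,\ell}-\theta_j\|_\infty .
\]
So $\hat\theta_{i,\ell}$ lies in the cell of grid $a$ that contains $\theta_j$. The cluster of this cell contains $A$. Condition (b) is a special case.
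\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
By Wald's identity and Lemma~\ref{lem:attempt}(iii), $\E\tau$ is at most twice the expected length of one attempt. Put $\kappa=d^4\sigma^2/(\lambda\gamma^2)$, and note that $\kappa\ge d$. All implied constants in this proof are absolute.

In the passive protocol, consider a window of $\lceil8n(n_\ell+\log 2n)\rceil$ rounds. By the Chernoff bound, a given user receives fewer than $n_\ell$ visits in it with probability at most $1/(2n)$. Each window therefore completes the phase with probability at least $1/2$, and phase $\ell$ has expected length $O(n(n_\ell+\log n))$.

If $q>d$, there is one phase and $n_0=O(\kappa\log(n/\delta))$, which gives both bounds. Let $q\le d$. Since $\log(1/\delta_\ell)=\Lambda+(q+1)(J-\ell)\log2$ and $\Lambda>1$,
\[
n_\ell=O\big(\kappa\,4^\ell(\Lambda+J-\ell)\big).
\]

\emph{Passive protocol.} We have $\sum_\ell n_\ell=O(\kappa4^J\Lambda)$. Also $\log n\le\Lambda+qJ$, so $(J+1)\log n=O(\kappa4^J\Lambda)$. The bound follows from $4^J\le64m^{2/q}$.

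\emph{Active protocol.} By Lemma~\ref{lem:attempt}(i), an attempt has expected length at most
\[
n\sum_{\ell=0}^J2^{-q\ell}n_\ell=O\Big(n\kappa\sum_{\ell=0}^J2^{(2-q)\ell}(\Lambda+J-\ell)\Big).
\]
For $q=1$ the last sum is $O(2^J\Lambda)=O(m\Lambda)$. For $q=2$ it is at most $(J+1)(\Lambda+J)$, and for $q\ge3$ it is at most $2(\Lambda+J)$. Finally, $J+1=O(\log m)$ and $\Lambda+\log m=\log(n/\delta)$.
\end{proof}

The lower bound uses Lebesgue's covering theorem \cite{hw}: if finitely many closed sets cover a $q$-dimensional cube and none of them meets two opposite facets, then some point lies in $q+1$ of the sets. We need its standard discrete form.

\begin{lemma}\label{lem:lebesgue}
Color $\{0,\dots,k\}^q$ so that no color appears on two opposite facets. Then there are $q+1$ points with distinct colors and pairwise $\ell_\infty$-distances at most $1$.
\end{lemma}

\begin{proof}
For each color, take the union of the closed $\ell_\infty$-balls of radius $1/2$ about its points, intersected with $[0,k]^q$. These closed sets cover the cube. A ball meets a facet only if its center lies on that facet, so no set meets two opposite facets. Some point therefore lies in balls of $q+1$ colors. Their centers are the required points.
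\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:inverse}}]
Choose $C_q$ so large that \eqref{eq:hyp} implies
\begin{equation}\label{eq:large}
L\ge5,\quad e^L\ge3^q,\quad e^{6L}\ge32(q+1)^3,\quad M\ge4(q+1)^2,\quad LM\ge8q\log(20K).
\end{equation}
This is possible because $K\ge2$ gives $\log(20K)\le6\log K$. In both cases of the lemma, $|V(h)|\le e^L$. Thus a resident $i$ of $h$ has $\mu_i(x)\ge e^{-2L}$ for every $x\in V(h)$.

Set
\[
p=e^{-6L},\qquad b=\Big\lfloor\frac M{4(q+1)^2}\Big\rfloor,\qquad\beta=1-(1-p)^b .
\]
We claim that
\begin{equation}\label{eq:beta}
\beta^{q+1}>4\delta .
\end{equation}
Let $z=(4\delta)^{1/(q+1)}$. Since $4\delta\le0.4$, Bernoulli's inequality gives $1-z\ge0.6/(q+1)$. Also $b\ge M/(8(q+1)^2)$ and $M\ge M^{1/(q+1)}=e^{12L}\delta^{1/(q+1)}$. Hence, by \eqref{eq:large},
\[
pb\ge4(q+1)\delta^{1/(q+1)}\ge2(q+1)z>\frac z{1-z}\ge-\log(1-z).
\]
So $\beta\ge1-e^{-pb}>z$, proving \eqref{eq:beta}.

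\medskip\noindent\emph{Step 1: the posterior is a product.}
Let the $s$-th visit to user $i$ reveal $Y_{i,s}=\theta_i+\sigma g_{i,s}$, where the $g_{i,s}$ are independent standard Gaussian vectors. A learner with this feedback can simulate the reward of a unit context $x$ by $x^\top Y_{i,s}$. It can also generate the contexts and the random arrivals internally. So it suffices to treat active learners with vector feedback.

Let $\mathcal H$ be the transcript at time $\tau$, including the internal randomness, and let $\nu_i$ be the number of visits to $i$. For a resident $i$ of $h$, let $Z_{i,s}(x)$ be the likelihood ratio of $Y_{i,1},\dots,Y_{i,s}$ under parameter $x$ against parameter $h$. The sampling and stopping decisions depend only on the past transcript, so the likelihood of $\mathcal H$ factorizes over users. Given $\mathcal H$, the parameters are therefore independent. We denote their laws by $\pi_i$. For a resident,
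\[
\pi_i(x)=\frac{\mu_i(x)Z_{i,\nu_i}(x)}{\sum_y\mu_i(y)Z_{i,\nu_i}(y)} .
\]

\noindent\emph{Step 2: few visits cannot rule out a nearby site.}
Call a resident $i$ of $h$ \emph{typical} if $\theta_i=h$ and, for all $s\ge0$ and $x\in V(h)$,
\begin{equation}\label{eq:typical}
\sum_y\mu_i(y)Z_{i,s}(y)\le e^L,\qquad
\log Z_{i,s}(x)\ge-2L-\frac{s\|x-h\|_2^2}{\sigma^2}.
\end{equation}
Typicality depends only on $\theta_i$ and the infinite sequence $(g_{i,s})_s$. It is therefore independent across residents, whatever the learner does.

Condition on $\theta_i=h$. We use Ville's inequality: a nonnegative martingale of mean one ever exceeds $a$ with probability at most $1/a$. The sum in \eqref{eq:typical} is such a martingale, so the first condition fails with probability at most $e^{-L}$. For the second, put $u=(x-h)/\sigma$ and $W_s=g_{i,1}+\dots+g_{i,s}$, so that
\[
\log Z_{i,s}(x)=u^\top W_s-s\|u\|_2^2/2 .
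\]
The condition fails for $x$ only if the martingale $\exp(-u^\top W_s-s\|u\|_2^2/2)$ exceeds $e^{2L}$ at some time. The union of these events over $x\in V(h)$ has probability at most $e^{-L}$.

Since also $\Prob(\theta_i\ne h)\le e^{-L}$, a resident is atypical with probability at most $3e^{-L}$. By \eqref{eq:large}, the probability that some site has more than $M/2$ atypical residents is at most
\[
K2^M(3e^{-L})^{M/2}=K(12e^{-L})^{M/2}\le Ke^{-LM/4}\le1/20 .
\]

Define $U(x)=\{i:\pi_i(x)\ge p\}$, the set of users who may plausibly be at $x$. It is determined by $\mathcal H$. For a typical resident $i$ of $h$ and $x\in V(h)$,
\begin{equation}\label{eq:plausible}
\nu_i\|x-h\|_2^2\le\sigma^2L\quad\Longrightarrow\quad
\pi_i(x)\ge\frac{e^{-2L}e^{-3L}}{e^L}=p\quad\Longrightarrow\quad i\in U(x).
\end{equation}
In particular, $U(x)$ contains all typical residents of $x$.

Let $F$ be the conditional probability, given $\mathcal H$, that the output is not a $(\gamma,q)$-cover. Then $\E F\le\delta$, so $\Prob(F>4\delta)\le1/4$. Hence, with probability at least $1-\frac14-\frac1{10}-\frac1{20}=0.6$, the following all hold: $F\le4\delta$; the output is a $(\gamma,q)$-cover for the true parameters; and every site has at least $M/2$ typical residents. Fix such an outcome for the rest of the proof.

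\medskip\noindent\emph{Step 3: each site has a cluster containing nearly all its plausible users.}
We show that for each site $x$ there is an output cluster $f(x)$ with
\begin{equation}\label{eq:color}
|U(x)\setminus f(x)|<(q+1)b .
\end{equation}
Suppose instead that every cluster misses at least $(q+1)b$ users of $U(x)$. Keep the output fixed and draw new parameters $\theta'$ from $\prod_i\pi_i$. The output fails for $\theta'$ with probability $F$.

Choose $B\subseteq U(x)$ with $|B|=b$, which is possible since $|U(x)|\ge M/2$. With probability at least $\beta$, some $j\in B$ has $\theta'_j=x$. Condition on $(\theta'_i)_{i\in B}$ and take the first such $j$. Let $D_1,\dots,D_r$ be the clusters containing $j$, where $r\le q$. Each misses at least $qb$ users of $U(x)\setminus B$. So we can greedily choose disjoint sets $B_1,\dots,B_r$ of size $b$ with $B_a\subseteq U(x)\setminus(B\cup D_a)$.

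By independence, with conditional probability at least $\beta^r\ge\beta^q$, every $B_a$ contains a user with new parameter $x$. In that case the type of $j$ is contained in no cluster. Thus $F\ge\beta^{q+1}>4\delta$ by \eqref{eq:beta}, a contradiction.

\medskip\noindent\emph{Step 4: $q+1$ of these clusters meet.}
Since $(q+1)b<M/2$, the cluster $f(x)$ contains a typical resident of $x$, whose true parameter is $x$. The output consists of $\gamma$-clusters, so $f(x)=f(y)$ implies $\|x-y\|_2<\gamma$. Opposite facets of $G$ are at distance $\gamma$. Lemma~\ref{lem:lebesgue}, applied to the coloring $f$, gives sites $x_0,\dots,x_q$ with pairwise $\ell_\infty$-distances at most $\varepsilon$ and with distinct clusters $f(x_0),\dots,f(x_q)$.

Every user is absent from at least one of these $q+1$ clusters. By \eqref{eq:color},
\[
\Big|\bigcap_{a=0}^qU(x_a)\Big|\le\sum_{a=0}^q|U(x_a)\setminus f(x_a)|<(q+1)^2b\le\frac M4 .
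\]
Let $h$ be a site with $\|h-x_0\|_\infty\le(R-1)\varepsilon$, so that every $x_a$ lies in $V(h)$. At least $M/4$ typical residents of $h$ lie outside the intersection. For each such resident $i$, \eqref{eq:plausible} gives an index $a$ with $\nu_i\|x_a-h\|_2^2>\sigma^2L$. Since $\|x_a-h\|_2^2\le q(\|h-x_0\|_\infty+\varepsilon)^2$, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
It suffices to bound $\E\tau$ under a prior supported on instances with at most $m$ types. Implied constants, and the meaning of ``large $n$'', depend only on $q$.

\medskip\noindent\emph{Case 1: the entries $\log(n/\delta)$.}
Consider instances with all parameters in $\{0,\gamma e_1\}$. Here every $\gamma$-cluster lies within one type. So the inclusion-maximal members of a $(\gamma,q)$-cover are exactly the types, and they form a $(\gamma,1)$-cover. Modify the learner to return only the maximal members, and apply Lemma~\ref{lem:inverse} with overlap $1$ and $k=R=1$. Then $K=2$ and $M=\lfloor n/2\rfloor$, so \eqref{eq:hyp} holds for large $n$. Taking $h=x_0$ gives
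\[
\E\tau\ge0.6\cdot\frac M4\cdot\frac{\sigma^2L}{\gamma^2}
=\Omega\Big(\frac{n\sigma^2}{\gamma^2}\log\frac n\delta\Big).
\]
This bound holds for every $q$ and in both protocols.

\medskip\noindent\emph{Case 2: the entries with a power of $m$.}
Here $q\le d$. Put $D=2C_q$. If $m_*<2^qD$, the claim follows from Case 1. Otherwise let $k\ge1$ be the largest integer with $K=(k+1)^q\le m_*/D$, and let $R=1$. Then
\[
3k\ge k+2>(m_*/D)^{1/q},\qquad M\ge\frac n{2K}\ge\frac{C_q\,n}{m_*}.
\]
Consequently $M\ge C_q$. By the definition of $m_*$,
\[
M\log(M/\delta)\ge C_q\frac{n}{m_*}\log\frac1\delta\ge C_q\log n\ge C_q\log K .
\]
So \eqref{eq:hyp} holds. Moreover $M\ge n/m$, which gives $L=\Omega(\Lambda)$.

Put $v=\sigma^2Lk^2/(q\gamma^2)$. By Lemma~\ref{lem:inverse} with $h=x_0$, with probability at least $0.6$ the residents of some site receive more than $Mv/4$ visits in total.

For the active protocol with $q=1$, we have $Mk^2\ge nk^2/(2k+2)\ge nk/4$. Hence
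\[
\E\tau\ge0.6\,Mv/4=\Omega(n\sigma^2\gamma^{-2}m_*\Lambda).
\]

For the passive protocol, let $t_0=\lfloor nv/(8e)\rfloor$. Among the first $t_0$ arrivals, the number that are residents of a fixed site is binomial with mean at most $Mv/(8e)$. A binomial variable with mean $\mu$ is at least $a\ge\mu$ with probability at most $(e\mu/a)^a$. So this number reaches $Mv/4$ with probability at most $2^{-Mv/4}$. Because $\gamma\le\sigma$, \eqref{eq:large} gives
\[
Mv/4\ge ML/(4q)\ge2\log(20K).
\]
Thus the probability that any site receives $Mv/4$ visits by round $t_0$ is at most $1/20$. It follows that $\tau>t_0$ with probability at least $0.55$, and
\[
\E\tau\ge0.55\,\frac{nv}{8e}=\Omega(n\sigma^2\gamma^{-2}m_*^{2/q}\Lambda).
\]

\noindent\emph{Case 3: the active protocol with $q=2\le d$.}
Let $m'=\min\{m,n^{1/72}\}$, so that $\log m'\ge(\log m)/72$. If $m'<4$, then $\log m$ is bounded and Case 1 applies. Otherwise let $k\ge1$ be the largest integer with $K=(k+1)^2\le m'$, and let $R=k+1$. Then $K^2\ge(k+2)^2>m'$, so $\log K=\Omega(\log m)$.

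For large $n$ we have $M\ge\sqrt n$. Hence \eqref{eq:hyp} holds, $L=\Omega(\log(n/\delta))$, and
\[
e^L=(M/\delta)^{1/36}\ge n^{1/72}\ge K .
\]
Lemma~\ref{lem:inverse} now applies to every site $h$. With probability at least $0.6$,
\[
\tau\ge\frac M4\cdot\frac{\sigma^2Lk^2}{2\gamma^2}\sum_{h\in G}\Big(1+\frac{\|h-x_0\|_\infty}\varepsilon\Big)^{-2}.
\]
Wherever $x_0$ lies, $G$ contains a square of side $\lceil k/2\rceil\varepsilon$ with a corner at $x_0$. For $0\le j\le\lceil k/2\rceil$, this square has $2j+1$ sites at $\ell_\infty$-distance $j\varepsilon$ from $x_0$. The sum is therefore at least
\[
\sum_{j=0}^{\lceil k/2\rceil}\frac1{j+1}\ge\log\Big(\frac k2+2\Big)\ge\frac14\log K .
\]
Finally $Mk^2\ge nk^2/(2(k+1)^2)\ge n/8$, and so
\[
\E\tau=\Omega\Big(\frac{n\sigma^2}{\gamma^2}\,\log m\,\log\frac n\delta\Big).
\]
The three cases cover every entry of Table~\ref{tab:rates}.
\end{proof}

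\end{document}
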